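# The Price of Robust Mediation in Large Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust mediator collects reports from the players of a game and recommends actions, with no prior, no payments and no power to enforce. Kearns, Pai, Rogers, Roth and Ullman used joint differential privacy to build one for every $\lambda$-large game with $n$ players. Its incentive error is about $(\lambda\sqrt n)^{1/2}$, and they asked whether other techniques could do better. We show that in general none can. For any fixed $\gamma>0$ and every $\lambda$ between $n^{-5/8+\gamma}$ and $n^{-1/2}$, there is a game with at most two actions per type in which every mediator, private or not, has error $\Omega((\lambda\sqrt n)^{1/2}/\log^2 n)$. Privacy also ensures that a player who opts out cannot benefit anyone else. Under that requirement the same rate is optimal, up to a factor $n^{o(1)}$, all the way down to $\lambda=1/n$, where it equals $n^{-1/4}$.

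## 1 Introduction

A designer who can only give advice must give advice that players want to ask for. This is harder than recommending an equilibrium, because a player may withhold her information in order to change which equilibrium is recommended. Kearns et al. (2015) showed that the problem can be solved in any large game. Suppose that no player's action changes another's payoff by more than $\lambda$, and write
$$\rho=\lambda\sqrt n .$$
For a fixed number of actions, they construct a mediator under which participating and obeying is an ex-post equilibrium up to an error of $\tilde O(\sqrt\rho)$.

It is natural to suspect that this rate comes from their method. Their mediator adds noise to hide each report from all the other players together. An equilibrium with accuracy $\eta$ then leaks about $\rho/\eta$, and balancing the two terms gives $\sqrt\rho$. But incentives ask for much less than privacy. The mediator need only ensure that a player's *own* expected payoff does not *rise* when she leaves. It knows her utility function when she participates, and it may recommend anything to the others when she does not. Kearns et al. raise the question of better mediators in their Section 6.2. Their lower bound applies only to private algorithms, and it is quadratically smaller than their upper bound.

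Our main result is that the private mediator is optimal among all mediators. Throughout a polynomial range of $\lambda$, there are games in which every mediator has error $\tilde\Omega(\sqrt\rho)$, even if it can verify types and has unlimited computation. A second result covers every $\lambda$ between $1/n$ and $n^{-1/2}$, for mediators under which no player's departure benefits *any* player.

The obvious way to prove a lower bound is to find a pivotal player. Suppose that when $\ell$ players change their types, the outcome must flip in a way that they dislike. Then one of them gains about $1/\ell$ by opting out. But the group affects other payoffs by only $\ell\lambda$, so the mediator can ignore it unless $\ell\lambda>\eta$. This argument stops at $\eta\approx\sqrt\lambda$. To reach $\sqrt\rho$, the outcome must respond to groups that are $\sqrt n$ times too small to matter to anyone.

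We arrange that the mediator can ignore any one such group, but not most of them at once. Our type profiles are the vertices of a finite graph that locally looks like a product of trees. Crossing an edge changes the types of one group. A first layer of players is paid to announce random functions of the vertex that vary very slowly. Each later layer is paid to announce functions that vary faster. Such payoffs would normally violate largeness, but they can be built with the help of the previous layer's actions. An obedient outcome can then obscure only a small forest of edges around the true vertex. The vertex has far more incident edges than the forest has edges, so most of the groups involved are pivotal.

Section 3 states the results. Section 4 constructs the games, Sections 5 and 6 prove the two lower bounds, and Section 7 describes what they leave open.

### 1.1 Related Work and Discussion

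**Mediators.** McSherry and Talwar (2007) introduced privacy as a route to approximate truthfulness. Kearns et al. (2015), the closest work to ours, applied it to equilibrium selection in general large games. Cummings et al. (2015) treat aggregative games, and Liu et al. (2025) study private equilibrium computation in polymatrix games. We know of no earlier lower bound matching the rate of Kearns et al. Table 1 compares the bounds. Our second result uses a requirement related to the resilience of Abraham et al. (2006) and the fault tolerance of Gradwohl and Reingold (2008).

| Result | Applies to | Range of $\lambda$ | Error |
|---|---|---|---|
| Kearns et al. | their mediator | all | $\tilde O(\sqrt\rho)$ |
| Kearns et al. | private mediators | $\Theta(1/n)$ | $\tilde\Omega(n^{-1/2})$ |
| Theorem 3.2 | all mediators | $[n^{-5/8+\gamma},n^{-1/2}]$ | $\tilde\Omega(\sqrt\rho)$ |
| Corollary 3.3 | all mediators | $1/n$ | $\ge n^{-7/16-o(1)}$ |
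| Theorem 3.4 | all mediators, bystander error | $[1/n,n^{-1/2}]$ | $\ge n^{-o(1)}\sqrt\rho$ |

*Table 1: Worst-case error with at most two actions per type.*

**Lower Bounds in Privacy.** The main tools in this area are reconstruction (Dinur and Nissim 2003) and fingerprinting (Bun et al. 2014). Our question resembles one in adaptive data analysis, where privacy is also a means to a weaker end and one asks whether it is the best means (Hardt and Ullman 2014; Steinke and Ullman 2015; Lyu and Talwar 2024). An attacker there can compute freely on the answers. Here the attack must be carried out by players with insensitive payoffs, and the mediator decides what those players learn.

**Metric Geometry.** Our graph is built from the $\mathbb Z/2$-homology cover. Its wall structure was used by Arzhantseva, Guentner and Špakula (2012) and by Ostrovskii (2012) to embed graphs of large girth. We also use Erdős's (1959) deletion method, McShane's (1934) extension formula, and random cosine features (Rahimi and Recht 2007). Our final summations resemble the flow characterization of non-amenability due to Block and Weinberger (1992).

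## 2 Model and Preliminaries

### 2.1 Mediated Games

There are $n$ players. Player $i$ has a type $\tau_i$ from a finite set $\mathcal T_i$. The type determines an action set $A(\tau_i)$ and a utility $u(\tau_i,\cdot)$ from action profiles to $[0,1]$. As in Sections 2.3 and 2.4 of Kearns et al., action sets may depend on types. A game is *$\lambda$-large* if replacing one player's action, by any action of any of her types, changes each other player's utility by at most $\lambda$. It is a *two-action game* if $|A(\tau_i)|\le2$ for every type.

A strong mediator $\mathcal M$ receives from each player either her true type or the report $\bot$, which means that she opts out. It randomly recommends a feasible action to each participant. A player who opts out still chooses an action from her own action set.

**Definition 2.1 (Error).** The *error* of $\mathcal M$ is the least $\eta$ such that, for all $\tau$, $i$, $f:A(\tau_i)\to A(\tau_i)$ and $a_i'\in A(\tau_i)$,
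$$\mathbb E_{a\sim\mathcal M(\tau)}\,u(\tau_i,a)\ \ge\ \mathbb E_{a\sim\mathcal M(\tau)}\,u(\tau_i,(f(a_i),a_{-i}))-\eta,$$
$$\mathbb E_{a\sim\mathcal M(\tau)}\,u(\tau_i,a)\ \ge\ \mathbb E_{a\sim\mathcal M(\bot,\tau_{-i})}\,u(\tau_i,(a_i',a_{-i}))-\eta .$$
The *bystander error* is the least $\eta$ for which, in addition, the second inequality holds with $u(\tau_j,\cdot)$ on both sides for every player $j$.

Thus the error is at most $\eta$ exactly when opting in and obeying is an $\eta$-approximate ex-post Nash equilibrium of the strongly mediated game.

### 2.2 Two Tools

We write $\operatorname{ham}$ for Hamming distance. All Lipschitz constants refer to this distance.

**Lemma 2.2 (Extension).** *Let each $z$ in a finite set have a string $P(z)$ and a value $\psi(z)\in[-1,1]$. Suppose that $|\psi(z)-\psi(z')|\le\epsilon$ whenever $\operatorname{ham}(P(z),P(z'))\le Q$. Then some $(2/Q)$-Lipschitz function $F$ from all strings to $[-1,1]$ satisfies $|F(P(z))-\psi(z)|\le\epsilon$ for every $z$.*

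*Proof.* Let $F(p)=\min\{1,\min_{z'}[\psi(z')+2\operatorname{ham}(p,P(z'))/Q]\}$. At $p=P(z)$, the term $z'=z$ equals $\psi(z)$. Terms at distance at most $Q$ are at least $\psi(z)-\epsilon$, and the rest are at least $1$. ∎

**Fact 2.3 (Concentration).** *Let $X=\sum_k c_kg_k$, where the $g_k$ are independent uniform signs and $c_k$ depends only on earlier signs.*

1. *$\Pr[|X|>\sqrt{2Vy}\text{ and }\sum c_k^2\le V]\le2e^{-y}$.*
2. *If $X_1,\dots,X_N$ are independent sums of this form, each with $\sum c_k^2\le V$ always, then $\Pr[\sum X_j^2>4NV]\le(\sqrt2/e)^N$.*

The first part is the Azuma–Hoeffding inequality. The second follows from $\mathbb E\,e^{X_j^2/4V}\le\sqrt2$.

## 3 Privacy Gives the Optimal Rate

We first record the upper bound. Appendix D gives a short version of the argument of Kearns et al.

**Proposition 3.1.** *For $\rho\le1$, every $\lambda$-large two-action game has a mediator whose bystander error, and hence whose error, is $O(\sqrt\rho)$.*

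**Theorem 3.2 (Main Theorem).** *Fix $\gamma>0$. For all sufficiently large $n$ and all $\lambda\in[n^{-5/8+\gamma},n^{-1/2}]$, there is a $\lambda$-large two-action game with $n$ players in which every strong mediator has error at least*
$$\frac{\sqrt{\lambda\sqrt n}}{4\ln^2 n}.$$

Weak mediators must also deter false reports, so the bound applies to them too. Scaling down the utilities in the game for $\lambda=n^{-5/8+\gamma}$, and letting $\gamma\to0$, gives the following.

**Corollary 3.3.** *There are $(1/n)$-large two-action games in which every strong mediator has error at least $n^{-7/16-o(1)}$.*

So even without privacy, no mediator attains the $n^{-1/2}$ rate in the lower bound of Kearns et al. For bystander error we obtain the exact exponent.

**Theorem 3.4.** *For all $\lambda\in[1/n,n^{-1/2}]$, there is a $\lambda$-large two-action game with $n$ players in which every strong mediator has bystander error at least $n^{-o(1)}\sqrt{\lambda\sqrt n}$.*

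## 4 A Family of Hard Games

Fix $\gamma\in(0,1/10)$, which loses no generality. Asymptotic notation refers to $n\to\infty$ with $\gamma$ fixed, and is uniform in $\lambda$. The notation $\tilde O$ hides powers of $\log n$. Set
$$L=\lceil1/\gamma\rceil+1,\quad \Lambda=\lceil\ln n\rceil,\quad N=\Big\lfloor\frac n{4L}\Big\rfloor,\quad R=\frac{\sqrt n}{\Lambda^2},\quad \theta_1=\frac\Lambda{\sqrt n},\quad \kappa=10^{-8},\quad \varphi=\kappa^2 .$$
There will be $L$ layers of $N$ players each.

Four positive integers will be chosen later: a group size $\ell$, a number of factors $D$, a degree $\Delta$ and a bound $K$ on label changes. Given them, put
$$m=\lfloor n/2\ell\rfloor,\qquad q=\ell R/\Lambda,\qquad s=R/\sqrt D,\qquad r_0=n/(D\Lambda^2).$$
We assume throughout that
$$\ell\ge\Lambda,\quad \Delta\ge100,\quad K\ge R/\Lambda,\quad (D+\Lambda K)\Delta\le m,\quad q\le1/\lambda,\quad 2q\sqrt D\le r_0. \tag{1}$$
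Proofs omitted from this section appear in Appendices A–C.

### 4.1 The Graph of Type Profiles

**Lemma 4.1.** *There is a finite connected graph $G_0$ with all degrees in $[\Delta/6,\Delta]$, no cycle of length at most $10n$, and at most $\Delta^k$ cycles of each length $k$.*

Fix a vertex $o$ of $G_0$, and define its homology cover $G$ as follows. A vertex of $G$ is a set $S$ of edges of $G_0$ whose set of odd-degree vertices equals $\{o\}\triangle\{\pi(S)\}$ for some vertex $\pi(S)$. It is adjacent to $S\triangle\{w\}$ for each edge $w$ at $\pi(S)$. The map $\pi$ is a covering map.

Let $\mathcal G$ be the Cartesian product of $D$ copies of $G$, built over disjoint copies of $G_0$, and let $d$ denote graph distance. We call the edges of the copies of $G_0$ *walls*. A vertex $v=(v_1,\dots,v_D)$ of $\mathcal G$ is a set of walls, and each edge toggles one wall. Degrees in $\mathcal G$ lie between $D\Delta/6$ and $D\Delta\le n/2$. In factor $f$, the ball of radius $n$ around $v_f$ is a tree whose edges toggle distinct walls.

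A *forest at $v$* is a tuple $T=(T_1,\dots,T_D)$ of subtrees of these balls with $v_f\in T_f$. Its size $|T|$ is its number of edges. If $d(v,v')\le n$, the *geodesic* from $v$ to $v'$ consists of the $D$ shortest paths from $v_f$ to $v'_f$.

Give each wall an independent uniform color in $[m]$, and give each edge the color of its wall. The *label* $\operatorname{lab}_c(v)$ is the set of walls of color $c$ in $v$. An edge of color $c$ changes only label $c$.

**Lemma 4.2.** *Each vertex $v$ is, with probability $1-O(1/n)$,* well colored *in the following sense.*

1. *Each color appears on fewer than $\Lambda$ edges at $v$.*
2. *If $v'$ differs from $v$ in $k\le K$ labels, then $d(v,v')\le\Lambda k$.*

For each color $c$, the game has a group of $\ell$ *data players*. The type of such a player is a set $t$ of walls of color $c$, and her only action is $t$. Let $P(v)$ be the profile in which every member of each group $c$ plays $\operatorname{lab}_c(v)$. For well-colored $v$,
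$$\operatorname{ham}(P(v),P(v'))\le Q\le\ell K\quad\Longrightarrow\quad d(v,v')\le\Lambda Q/\ell\le Q. \tag{2}$$
In particular, $Q=q$ gives $d(v,v')\le R\le q$.

### 4.2 Layers and Forests

A *layer with step $\theta$* consists of $N$ independent random functions
$$\alpha_j(v)=\omega_j+\theta\sum_{w\in v}g_{j,w}.$$
Here $\omega_j$ is uniform on $[0,2\pi)$ and the $g_{j,w}$ are independent uniform signs. Let $y_j(v)=\operatorname{sign}\cos\alpha_j(v)$. We say that $x\in\{\pm1\}^N$ is *near* $v$ if $\operatorname{ham}(x,y(v))\le\varphi N$.

A string can be near exponentially many vertices. The next lemma says that the ambiguity is nonetheless confined to small forests.

**Lemma 4.3 (Forests).** *Let $\theta_1\le\theta=o(1)$. One can declare vertices* regular *for the layer, each with probability $1-O(1/n)$, and assign a forest $C(v,x)$ at $v$ to each regular $v$ and each $x$ near $v$, so that the following hold.*

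1. *For regular $v$, at most $\varphi N/2$ indices $j$ have $|\cos\alpha_j(v)|\le\varphi/4$.*
2. *$|C(v,x)|\le\theta^{-2}$.*
3. *If $d(v,v')$ and $\operatorname{ham}(x,x')$ are both at most $Q\le r_0$, then the geodesic from $v$ to $v'$ has at most*
$$\operatorname{gap}(\theta,Q):=\Lambda\Big(\frac{40Q}{\theta N}\Big)^2$$
*edges outside $C(v,x)\cup C(v',x')$.*

### 4.3 Amplification

Changing $q$ actions of data players can move the vertex a distance of up to $R$. A $(2/q)$-Lipschitz function of those actions can therefore track a layer whose step is much smaller than $1/R$. With the previous layer as an extra input, it can track a much larger step.

**Lemma 4.4 (Amplification).** *Fix the coloring, a layer with step $\theta$, a set $U$ of well-colored regular vertices, and $M\ge1$. Let*
$$\mathcal Z=\{(v,x): v\in U,\ x\text{ near }v,\ |C(v,x)|\le M\}.$$
*Draw a new layer $\alpha'$ with step $\theta'$, where*
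$$\theta' B\sqrt{D\Lambda}=o(1),\qquad B:=6\sqrt{\Lambda\min\{s,M\}}+\operatorname{gap}(\theta,2q\sqrt D). \tag{3}$$
*Then there are $(2/q)$-Lipschitz functions $F_1,\dots,F_N$ into $[-1,1]$, depending on $\alpha'$, with the following property. For each $v\in U$, with probability $1-O(1/n)$,*
$$\frac1N\sum_j\big|F_j(P(v),x)-\cos\alpha'_j(v)\big|=o(1)\qquad\text{for all $x$ with }(v,x)\in\mathcal Z.$$

The idea is that a sum of random signs can change by $t$ along the worst path of length $t$ in a tree, but changes by only about $\sqrt t$ inside a small forest. Lemma 4.3 shows that only paths lying almost entirely in two such forests matter. We smooth each factor separately, so that the $D$ smoothing errors are independent and add up to order $\sqrt D$.

### 4.4 What Obedience Forces

Let $\theta_1\le\dots\le\theta_L=o(1)$ be a geometric progression. Its ratio is at most $n^{\gamma/2}$. Let $M_1,\dots,M_L\ge1$ be such that (3) holds for $(\theta,\theta',M)=(\theta_h,\theta_{h+1},M_h)$ whenever $h<L$.

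Draw the coloring, and then draw layers $\alpha^1,\dots,\alpha^L$ in order. Since $\theta_1R=1/\Lambda$, Lemma 2.2 and (2) give $(2/q)$-Lipschitz functions $F^1_j$ such that
$$|F_j^1(P(v))-\cos\alpha^1_j(v)|\le1/\Lambda$$
for all well-colored $v$. Let $U_1$ be the set of well-colored vertices that are regular for layer 1.

Given $U_h$, obtain $F^{h+1}_j$ from Lemma 4.4. Let $U_{h+1}$ be the set of vertices in $U_h$ that satisfy its conclusion and are regular for layer $h+1$. Call the vertices of $U_L$ *good*. Each vertex is good with probability $1-O(1/n)$. We fix a realization in which good vertices carry a $1-O(1/n)$ fraction of the total degree.

Player $j$ of layer $h$ has a single type. She chooses $x^h_j\in\{\pm1\}$ and receives
$$\tfrac12+\sigma\,x_j^hF_j^h,\qquad \sigma=\lambda q/2 .$$
Here $F^h_j$ is evaluated on the actions of the data players and, if $h>1$, on $x^{h-1}$. This utility lies in $[0,1]$, and no other player can change it by more than $\lambda$. All remaining players have one action. Their utilities, and those of the data players, are constant unless specified below.

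**Lemma 4.5 (Forcing).** *Suppose that a mediator has error $\eta=o(\sigma)$ and that the data players' types are $P(v)$ for a good $v$. Let $\beta_h$ be the probability that the recommendation $x^h$ is not near $v$. Let $p_h$ be the probability that it is near $v$ and $|C(v,x^h)|>M_h$. Then*
$$\beta_h=O(p_1+\dots+p_{h-1})+o(1).$$

*Proof.* Fix $h$ and drop the superscript. Let $c_j=\cos\alpha_j(v)$. Player $j$ could always play $y_j=y_j(v)$, so $\mathbb E[(y_j-x_j)F_j]\le\eta/\sigma$. Hence
$$\mathbb E\,\frac1N\sum_j(y_j-x_j)c_j\ \le\ \frac\eta\sigma+\frac2N\sum_j\mathbb E|F_j-c_j| .$$
The right side is $o(1)$ for $h=1$, and is at most $4(\beta_{h-1}+p_{h-1})+o(1)$ otherwise.

Each term $(y_j-x_j)c_j$ is nonnegative. If $x$ is not near $v$, then by Lemma 4.3(1) at least $\varphi N/2$ terms exceed $\varphi/2$. So the left side is at least $\varphi^2\beta_h/4$. The claim follows by induction, since $L$ is constant. ∎

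## 5 The Lower Bound for Strong Mediators

The forests of the last layer will have size proportional to $\sqrt D$, while the degree of $\mathcal G$ is proportional to $D$. We choose $D$ large enough for the degree to dominate.

*Proof of Theorem 3.2.* Let $b=\rho^{-1/2}$, so that $1\le b^8\le n^{1/2-4\gamma}$. Choose
$$\ell=\lceil\Lambda^2b\rceil,\quad D=\lceil\Lambda^8b^4\rceil,\quad K=\Big\lceil\frac1{\lambda\ell}\Big\rceil,\quad \Delta=\Big\lfloor\frac m{2\Lambda K}\Big\rfloor,$$
$$\theta_L^{-2}=sD\Lambda^3=\Lambda\sqrt{nD},\qquad M_h=\theta_h^{-2}.$$

*Checking the parameters.* We have $1/\lambda=b^2\sqrt n$, and therefore
$$q=\Theta\Big(\frac{b\sqrt n}\Lambda\Big),\quad K=\Theta\Big(\frac{b\sqrt n}{\Lambda^2}\Big),\quad \Delta=\Theta\Big(\frac{\sqrt n}{\Lambda b^2}\Big),\quad \sigma=\Theta\Big(\frac{\sqrt\rho}\Lambda\Big).$$
Conditions (1) follow, using $D\le\Lambda K$ and $q\sqrt D/r_0=\tilde O(b^7/\sqrt n)=o(1)$.

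In (3), the first term of $B$ contributes at most $6\theta_L\Lambda\sqrt{sD}=6\Lambda^{-1/2}$. The second contributes
$$\tilde O\Big(\frac{n^{\gamma/2}q^2D^{3/2}}{\theta_1n^2}\Big)=\tilde O\Big(\frac{n^{\gamma/2}b^8}{\sqrt n}\Big)=o(1).$$
So the construction of Section 4 applies. For large $n$ we also have
$$1/\lambda\le\min\{r_0,\ell K\},\qquad \operatorname{gap}(\theta_L,1/\lambda)=\tilde O(b^6/\sqrt n)<1,\qquad \Lambda\theta_L^{-2}=o(D\Delta). \tag{4}$$

*The data players' utilities.* Write $\chi(t)=(-1)^{|t|}$ and $\chi_c(v)=\chi(\operatorname{lab}_c(v))$. Fix a color $c$. Consider the pairs $(v,x)$ such that $v$ is good, $x$ is near $v$ in layer $L$, and $C(v,x)$ has no edge of color $c$.

Suppose that two such pairs give strings $(P(v),x)$ and $(P(v'),x')$ within distance $1/\lambda$. By (2), (4) and Lemma 4.3(3), their forests cover the whole geodesic from $v$ to $v'$. That geodesic therefore has no edge of color $c$, and $\chi_c(v)=\chi_c(v')$.

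Lemma 2.2 now gives a $2\lambda$-Lipschitz function $\Psi_c$ of the action profile that equals $\chi_c(v)$ on all these pairs. A player of type $t$ in group $c$ receives
$$\tfrac12-\tfrac12\chi(t)\Psi_c .$$
She thus wants the outcome to display the wrong parity for her label. The game is $\lambda$-large.

Let $\mathcal M$ have error $\eta$. We may assume $\eta\le\sqrt\rho/\Lambda^2$, which is $o(\sigma)$. Write $\mathbb E_v$ for expectation under $\mathcal M$ when the data players' types are $P(v)$. With $c(e)$ denoting the color of edge $e$, define
$$V_v=\sum_{e\ni v}\chi_{c(e)}(v)\,\mathbb E_v\Psi_{c(e)} .$$

*Obedience makes $V_v$ large.* Let $v$ be good. Every $p_h$ is zero by Lemma 4.3(2). So by Lemma 4.5, $x^L$ is near $v$ with probability $1-o(1)$. In that event $\Psi_c=\chi_c(v)$ for all but at most $\theta_L^{-2}$ colors. By Lemma 4.2(1) and (4), the exceptional colors account for $o(\deg v)$ edges at $v$. Hence $V_v\ge(1-o(1))\deg v$.

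At every other vertex $V_v\ge-\deg v$. Writing $E$ for the edge set of $\mathcal G$, we obtain
$$\sum_vV_v\ge(2-o(1))|E|. \tag{5}$$

*Participation makes the sum small.* Let $vv'$ be an edge of color $c$, and put $\epsilon=\chi_c(v)=-\chi_c(v')$. Change the types in group $c$ one at a time from $t=\operatorname{lab}_c(v)$ to $t'=\operatorname{lab}_c(v')$.

Consider one such change. If the player opts out, the mediator receives the same reports whether her type is $t$ or $t'$. Let $O_t$ and $O_{t'}$ be the resulting expectations of $\epsilon\Psi_c$. Only her own action differs between them, so $|O_t-O_{t'}|\le2\lambda$. The participation constraints of the two types give
$$\epsilon\,\mathbb E_{\rm before}\Psi_c\le O_t+2\eta,\qquad \epsilon\,\mathbb E_{\rm after}\Psi_c\ge O_{t'}-2\eta .$$
Summing over the $\ell$ changes,
$$\chi_c(v)\,\mathbb E_v\Psi_c+\chi_c(v')\,\mathbb E_{v'}\Psi_c\le\ell(4\eta+2\lambda).$$
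Summing over edges gives $\sum_vV_v\le|E|\,\ell(4\eta+2\lambda)$. Since $\ell\lambda=o(1)$, comparison with (5) yields
$$\eta\ge\frac{1-o(1)}{2\ell}\ge\frac{\sqrt\rho}{4\ln^2n}. \qquad∎$$

## 6 The Lower Bound with Bystanders

When $\lambda$ is smaller, the last layer above is not sensitive enough for a utility function to read it. We now take $D=1$ and continue amplifying. The mediator can stop the amplification only by producing large forests, and we add observers whose payoffs detect such forests.

For any layer, let
$$\Phi_x(u)=\frac1N\sum_jx_j\cos\alpha_j(u).$$
Define the *weight* of a rooted subtree $T$ by
$$\operatorname{wt}_x(T)=\sum_{\text{edges of }T}\Big(\Phi_x(\text{child})-\Phi_x(\text{parent})+\frac{\theta^2}7\Big).$$
A single edge has weight at least $-\theta$. The following estimates are proved in Appendix B.

**Lemma 6.1.** *Let $D=1$, let $v$ be regular, and let $T$ be rooted at $v$ with $|T|\le\kappa/\theta^2$.*

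1. *For all $x,x'$, we have $|\operatorname{wt}_x(T)|\le1/2$ and $|\operatorname{wt}_x(T)-\operatorname{wt}_{x'}(T)|=O(\sqrt{\operatorname{ham}(x,x')/N})$.*
2. *If $x$ is near $v$ and $\operatorname{wt}_x(T)\ge-\theta$, then $|T|\le10^4\kappa^2/\theta^2$.*
3. *If $x$ is near $v$, then $C=C(v,x)$ satisfies $\operatorname{wt}_x(C)\ge3\theta^2|C|/70$ and $|C|\le10^4\kappa^2/\theta^2$.*

Put $M_0=\kappa/(4\theta^2)$. For adjacent $v,v'$, let $\Gamma(v,v')$ be the maximum of
$$\operatorname{wt}_x(T)-2(|T|-M_0)_+/M_0$$
over subtrees $T$ rooted at $v$ that avoid $v'$ and have at most $3M_0$ edges. The trivial subtree is allowed. Define the antisymmetric test
$$\psi(v,v')=\Gamma(v,v')-\Gamma(v',v)+\Phi_x(v)-\Phi_x(v').$$

**Lemma 6.2.** *Let $D=1$ and $\Delta=100$, and let $v$ be regular. For each neighbor $v'$, the test $\psi(v,v')$ lies in $[-2,2]$ and changes by $O(\sqrt{Q/N})$ when $Q$ coordinates of $x$ change. For every $x$, we have $\sum_{v'}\psi(v,v')\ge-O(\theta^2)$. If $x$ is near $v$, then*
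$$\sum_{v'}\psi(v,v')\ge\frac{\theta^2}7+\frac3{70}\theta^2|C(v,x)|.$$

*Proof.* A candidate subtree for $\Gamma(v',v)$ becomes a subtree rooted at $v$ when we add the edge $vv'$. So Lemma 6.1(1) gives the first two claims. It also shows that all candidate weights are at most $1$, so every maximizer has fewer than $2M_0$ edges.

Let $z_{v'}=\operatorname{wt}_x(vv')+\Gamma(v',v)$. Then
$$\psi(v,v')=\Gamma(v,v')-z_{v'}+\theta^2/7 .$$
For a neighbor $v''\ne v'$, adding $vv''$ to the maximizer for $\Gamma(v'',v)$ shows that $\Gamma(v,v')\ge z_{v''}-2/M_0$. Order the neighbors cyclically, apply this with $v''$ the successor of $v'$, and sum. The $z$ terms cancel, leaving a lower bound of $-O(\theta^2)$.

Now let $x$ be near $v$. By Lemma 6.1(2), the maximizers in all the branches, with their edges to $v$, have at most $10^6\kappa^2/\theta^2\le M_0$ edges in total. They can be combined without penalty, so $\Gamma(v,v')\ge\sum_{v''\ne v'}(z_{v''})_+$. Since $\deg v\ge3$,
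$$\sum_{v'}\psi(v,v')\ge\sum_{v'}(z_{v'})_++\theta^2/7 .$$
Finally, split $C(v,x)$ into its branches at $v$. The branch through $v'$ has at most $M_0$ edges, so its weight is at most $z_{v'}$. Lemma 6.1(3) completes the proof. ∎

*Proof of Theorem 3.4.* Let $b=\rho^{-1/2}\le n^{1/4}$. Choose
$$D=1,\quad \Delta=100,\quad \ell=\Lambda\lceil n^{-\gamma}b\rceil,\quad K=\lceil R/\Lambda\rceil,\quad \theta_L=n^{-2\gamma},\quad M_h=n^{-2\gamma}\theta_h^{-2}.$$
Conditions (1) hold for large $n$. The two terms in (3) are $\tilde O(n^{-\gamma/2})$ and $\tilde O(n^{\gamma/2}\ell^2/\sqrt n)$, and both are $o(1)$. Also $\sigma\ge n^{-\gamma}\sqrt\rho/(2\Lambda^2)$.

*The observers.* Let $\psi_h$ be the test for layer $h$. For an edge $vv'$ with a good endpoint, apply Lemma 2.2 with $Q=n^{1-9\gamma}$ to $\frac1{2L}\sum_h\psi_h(v,v')$, viewed as a function of $(x^1,\dots,x^L)$. By Lemma 6.2, we get a $(2/Q)$-Lipschitz function $\Psi_{vv'}$ that approximates it everywhere to within $O(n^{-4.5\gamma})=o(\theta_L^2)$. Do this for one orientation, and set $\Psi_{v'v}=-\Psi_{vv'}$. On all other edges set $\Psi_{vv'}=0$.

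Assign each edge one of 200 slots, so that edges sharing a vertex have different slots. Give each slot two *observers* from among the remaining players. In the type profile $\tau(v)$, the data players have types $P(v)$. For each edge $vv'$, the two observers of its slot have utilities
$$\tfrac12\pm\tfrac12n^{-9\gamma}\Psi_{vv'} .$$
Their types are the same in $\tau(v)$ and $\tau(v')$. Observers of unused slots have constant utility. All these utilities are $(1/n)$-Lipschitz, so the game is $\lambda$-large.

Suppose that a mediator has bystander error $\eta\le n^{-14\gamma}\sqrt\rho$, which is $o(\sigma)$. Let $\mathbb E_v$ denote expectation at $\tau(v)$, and put $V_v=\sum_{v'}\mathbb E_v\Psi_{vv'}$.

*Obedience.* For good $v$, Lemmas 6.2 and 4.5 give
$$\mathbb E_v\sum_h\sum_{v'}\psi_h(v,v')\ \ge\ \frac3{70}n^{-2\gamma}\sum_hp_h+\frac{\theta_L^2}7-O(\theta_L^2)\Big(\sum_hp_h+o(1)\Big)\ \ge\ \frac{\theta_L^2}8 .$$
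The other vertices form an $O(1/n)$ fraction and have $V_v\ge-100$. Hence $\sum_vV_v=\Omega(n^{-4\gamma})|E|$.

*Participation.* For an edge $vv'$, the profiles $\tau(v)$ and $\tau(v')$ differ in at most $\ell+400$ types. None of these belongs to an observer of that edge. Change the types one at a time, and compare the two profiles at each step with the one where the changing player opts out.

The two observers have opposite interests. So each comparison changes the expectation of $\Psi_{vv'}$ by at most $2n^{9\gamma}\eta$ in either direction. Summing over steps and edges gives $\sum_vV_v\le4n^{9\gamma}\eta(\ell+400)|E|$.

It follows that $\eta=\Omega(n^{-13\gamma}/\ell)=\Omega(n^{-13\gamma}\sqrt\rho/\Lambda)$, a contradiction for large $n$. Since $\gamma$ was arbitrary, the theorem follows. ∎

## 7 Discussion

Joint differential privacy promises much more than participation requires. In the range of Theorem 3.2, that stronger promise costs at most logarithmic factors in the worst case. Three questions remain open.

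### 7.1 The Smallest Influences

For the original notion of error, we have not determined the rate when $\lambda$ is below $n^{-5/8}$. At $\lambda=1/n$ it lies between $n^{-7/16-o(1)}$ and $O(n^{-1/4})$. By Theorem 3.4, a mediator with a better exponent would have to let a departing player benefit someone else far more than she can benefit herself.

### 7.2 Simpler Type Spaces

Our games have enormous type spaces. They also rely on type-dependent action sets, since a data player's action carries her label and she has no way to withhold it from the game. We have not proved the same bounds for games with polynomially many types, or for games in which all types share the same two actions.

### 7.3 More Actions

With $k$ actions per type, the bound of Kearns et al. has a further factor of $\sqrt k$. Our results settle the dependence on $n$ and $\lambda$ for fixed $k$ in the stated ranges. They do not show that this factor is necessary.

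## A Proofs for the Graph of Type Profiles (Section 4.1)

*Proof of Lemma 4.1.* Take a random graph on $\nu$ vertices with edge probability $\Delta/(2\nu)$, and let $\nu\to\infty$ with $n$ and $\Delta$ fixed. Three events hold together with positive probability.

- If $X_k$ counts $k$-cycles, then $\mathbb E\sum_{k\ge3}\Delta^{-k}X_k\le\sum_{k\ge3}2^{-k}=1/4$. So with probability at least $3/4$, $X_k\le\Delta^k$ for all $k$.
- With probability tending to one, there are at least $\Delta\nu/5$ edges.
- A present edge has an endpoint of degree above $\Delta$ with probability at most $2(e/4)^{\Delta/2}<10^{-6}$. So with probability at least $0.9$, at most $\Delta\nu/100$ edges do.

Delete those edges, and one edge from each cycle of length at most $10n$. At least $\Delta\nu/6$ edges remain. Now repeatedly delete vertices of degree less than $\Delta/6$. This cannot remove every edge, and any remaining component serves as $G_0$. ∎

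*Proof of Lemma 4.2.* The probability that some cycle in some copy of $G_0$ uses at most $K$ colors is at most $D2^m\sum_{k>10n}(\Delta K/m)^k$. This is exponentially small by (1).

There are at most $\binom{(D+t)\Delta}{t}$ forests at $v$ with $t$ edges. To see this, list the $D+t$ vertices in breadth-first order and record which of their edges lead to children. For $t=\Lambda k$ and $1\le k\le K$, the probability that one of these forests uses at most $k$ colors is at most
$$\Big(\frac{e(D+t)\Delta}{t}\Big)^tm^k\Big(\frac km\Big)^t\le\Big(\frac e\Lambda\Big)^{\Lambda k}n^k\le n^{-2k}.$$
Suppose that none of these events occurs. The case $k=1$ gives part 1.

For part 2, the set $v_f\triangle v'_f$ uses at most $K$ colors, so it contains no cycle. Its set of odd-degree vertices is $\{\pi(v_f)\}\triangle\{\pi(v'_f)\}$. It is therefore empty or a path, and this path lifts to a path from $v_f$ to $v'_f$. If $k=0$, then $v=v'$. If $k\ge1$ and the $D$ paths had total length at least $\Lambda k$, then initial segments of them would form a forest with $\Lambda k$ edges and at most $k$ colors. We have excluded this. ∎

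## B Proofs of the Forest Estimates (Lemmas 4.3 and 6.1)

Fix $v$ and let $r=\min\{r_0,\kappa/\theta^2\}$. Recall that $\Phi_x(u)=\frac1N\sum_jx_j\cos\alpha_j(u)$.

In each factor $f$, direct the edges of the radius-$n$ ball away from $v_f$. Let $\theta g_{j,e}$ be the change in $\alpha_j$ across edge $e$. The $g_{j,e}$ are independent uniform signs. They are also independent of the angles $\alpha_j(v)\bmod2\pi$, on which we condition when applying Fact 2.3.

Let $\bar u_e$ be the vertex obtained from $v$ by moving the coordinate in the factor of $e$ to the tail of $e$. For a forest $T$ at $v$, define
$$Z_j(T)=\sum_{e\in T}g_{j,e}\sin\alpha_j(\bar u_e).$$

A *probe* for $T$ is a pair of distinct vertices $(u,u')$ such that $u_f\in T_f$ for every $f$, $d(v,u')\le r$, and the geodesic from $u$ to $u'$ has no edge in $T$. We walk this geodesic one factor at a time. The walk moves away from $v$ at every step, so it stays within distance $r$ of $v$. Adding its edges to $T$ gives a larger forest.

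A *history* is a sequence of probes applied in this way, starting from the trivial forest. For an edge $e$ of a history, let $u_e$ be the vertex of $\mathcal G$ from which it is crossed. Define
$$Y(x)=\sum_e\sum_jx_jg_{j,e}\big(\sin\alpha_j(u_e)-\sin\alpha_j(\bar u_e)\big).$$

Call $v$ *regular* if the following five conditions hold.

- **(R1)** Lemma 4.3(1) holds, and $\frac1N\sum_j|\cos\alpha_j(v)|\ge0.6$.
- **(R2)** If $d(u,v)\le r_0$, then $\sum_j(\alpha_j(u)-\alpha_j(v))^2\le4N\theta^2d(u,v)$. If in addition $d(u,v)>\kappa/\theta^2$, then $\operatorname{ham}(y(u),y(v))>3\varphi N$.
- **(R3)** If $|T|\le2\theta^{-2}$, then $\|Z(T)\|_2^2\le4N|T|$ and $|\langle y(v),Z(T)\rangle|\le4|T|\sqrt{N\Lambda}$.
- **(R4)** If $Q\le n$, both $u$ and $u'$ are within distance $Q$ of $v$, and $J\subseteq[N]$ has $|J|\le Q$, then
$$\sum_{j\in J}|\alpha_j(u)-\alpha_j(u')|\le4\theta Q\sqrt{\Lambda\,d(u,u')}.$$
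- **(R5)** For every $x\in\{\pm1\}^N$ and every history with $M\le2\theta^{-2}$ edges,
$$|Y(x)|\le4\theta N\sqrt{rM}+5\theta M\sqrt{NrD\Lambda}.$$

**Claim B.1.** *The vertex $v$ is regular with probability $1-O(1/n)$.*

*Proof.* For a uniform angle, $|\cos|$ has mean $2/\pi>0.6$, and is at most $\varphi/4$ with probability at most $\varphi/4$. Hoeffding's inequality gives (R1).

For (R2), there are at most $n^{r_0}=e^{o(N)}$ choices of $u$. The first statement follows from Fact 2.3(2). For the second, shifting a uniform angle by $z$ changes the sign of its cosine with probability $\operatorname{dist}(z,2\pi\mathbb Z)/\pi\ge(1-\cos z)/\pi$. So the coordinates of $y(u)$ and $y(v)$ differ independently, each with probability at least
$$\frac{1-(\cos\theta)^{d(u,v)}}\pi\ge\frac\kappa7>4\varphi .$$
Hoeffding's inequality applies again.

For (R3), there are at most $n^{2M}$ forests of size $M$, and $M\le2n/\Lambda^2$. Expose parents before children. Fact 2.3(2) handles the norm. By Fact 2.3(1), the inner product bound fails for a given forest with probability at most $2n^{-8M}$.

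For (R4), it suffices to take integer $Q\ge1$. There are at most $n^{3Q}$ choices of $u$, $u'$, $J$ and a sign for each $j\in J$. Each resulting signed sum exceeds the bound with probability at most $2n^{-8Q}$.

For (R5), there are at most $(2(M+1)^DD\Delta)^M\le n^{2DM}$ histories with $M$ edges. Indeed, each step specifies whether a new probe begins, where it begins, and which edge is crossed. Expose the signs in the order of the history. The coefficients in $Y(x)$ then depend only on earlier signs.

Moreover, $\alpha_j(u_e)-\alpha_j(\bar u_e)=\alpha_j(u^*)-\alpha_j(v)$, where $u^*$ is $u_e$ with the coordinate in the factor of $e$ reset to that of $v$. Since $d(u^*,v)\le r$, condition (R2) bounds the sum of squared coefficients by $4N\theta^2rM$. Apply Fact 2.3(1) with $y=2N+3DM\Lambda$, and take a union bound over $x$, $M$ and the history. ∎

Now let $v$ be regular and let $x$ be near $v$. By (R1) and (R2), every $u$ within distance $r$ of $v$ satisfies
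$$\Phi_x(u)\ge0.6-2\varphi-2\sqrt\kappa\ge1/2 .$$
Crossing an edge $e$ outward from $u$ changes $\Phi_x$ by exactly
$$-(1-\cos\theta)\Phi_x(u)-\frac{\sin\theta}N\sum_jx_jg_{j,e}\sin\alpha_j(u). \tag{6}$$
The first term is at most $-\theta^2/5$.

Also $\|x-y(v)\|_2\le2\kappa\sqrt N$ and $\theta\sqrt N=\Omega(\Lambda)$. So for $|T|\le2\theta^{-2}$, condition (R3) gives
$$|\langle x,Z(T)\rangle|\le o(\theta N|T|)+4\kappa N\sqrt{|T|}. \tag{7}$$

*Proof of Lemma 4.3.* Part 1 is contained in (R1). Call a probe $(u,u')$ *flat* if
$$\Phi_x(u')-\Phi_x(u)>-\theta^2d(u,u')/10 .$$
Start from the trivial forest and add flat probes until none remains. Let $C(v,x)$ be the result.

For part 2, suppose that the size exceeds $\theta^{-2}$ at some point, and stop the first time it does. The current forest $T$ has size $M\le\theta^{-2}+r\le2\theta^{-2}$. Summing (6) over the history and using flatness,
$$\theta NM/10<|\langle x,Z(T)\rangle|+|Y(x)| .$$
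We have $rD\Lambda=o(N)$ and $\theta\sqrt r\le\sqrt\kappa$. So by (7) and (R5), the right side is at most $o(\theta NM)+4(\kappa+\sqrt\kappa)N\sqrt M$. Hence $\theta\sqrt M\le44(\kappa+\sqrt\kappa)<1$, a contradiction.

For part 3, note that $\operatorname{ham}(y(v),y(v'))\le2\varphi N+Q\le3\varphi N$. So (R2) gives $d(v,v')\le r$. In factor $f$, the path from $v_f$ to $v'_f$ meets $C(v,x)$ in an initial segment and $C(v',x')$ in a final segment. Let $u_f$ be the last vertex of the initial segment. If the segments are disjoint, let $u'_f$ be the first vertex of the final segment. Otherwise let $u'_f=u_f$.

The number of uncovered edges is $t=d(u,u')$. If $t>0$, then $(u,u')$ is a probe for $C(v,x)$ and $(u',u)$ is a probe for $C(v',x')$. Neither is flat. Let $J$ be the set of coordinates where $x$ and $x'$ differ. Adding the two inequalities and applying (R4),
$$\frac{\theta^2t}5\le\frac1N\sum_j(x_j-x'_j)\big(\cos\alpha_j(u)-\cos\alpha_j(u')\big)\le\frac{8\theta Q\sqrt{\Lambda t}}N .$$
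This rearranges to $t\le\operatorname{gap}(\theta,Q)$. ∎

*Proof of Lemma 6.1.* When $D=1$, we have $r=\kappa/\theta^2$ and $u_e=\bar u_e$. The identity (6) holds for every $x$, so
$$\operatorname{wt}_x(T)=\frac{\theta^2|T|}7-(1-\cos\theta)\sum_{e\in T}\Phi_x(\bar u_e)-\frac{\sin\theta}N\langle x,Z(T)\rangle .$$
By (R3) and Cauchy–Schwarz, $|\operatorname{wt}_x(T)|\le\kappa+2\sqrt\kappa$. In the same way, changing $Q$ coordinates changes the weight by at most $\kappa Q/N+4\sqrt{\kappa Q/N}$. This proves part 1.

Suppose that $x$ is near $v$. Let $T$ be any subtree rooted at $v$ that has at most $\theta^{-2}$ edges and lies within distance $r$ of $v$. Then (7) gives
$$\operatorname{wt}_x(T)\le-\theta^2|T|/20+4\kappa\theta\sqrt{|T|}.$$
Since $\theta=o(1)$, a weight of at least $-\theta$ forces $\theta\sqrt{|T|}\le100\kappa$. This proves part 2.

Summing over the flat probes that form $C$ gives $\operatorname{wt}_x(C)\ge(\frac17-\frac1{10})\theta^2|C|$. The preceding size bound then applies to $C$, which proves part 3. ∎

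## C Proof of the Amplification Lemma (Lemma 4.4)

Let $Q=2q\sqrt D$. For $z=(v,x)$ and $z'=(v',x')$ in $\mathcal Z$, define
$$\delta(z,z')=\frac{\max\{d(v,v'),\operatorname{ham}(x,x')\}}Q,\qquad d_f(z,z')=d(v_f,v'_f).$$
Both satisfy the triangle inequality. Fix an index $j$ of the new layer. Write $W_f(S)=\sum_{w\in S}g'_{j,w}$ for a vertex $S$ of factor $f$, and put $W_f(z)=W_f(v_f)$. Then $\alpha'_j(v)=\omega'_j+\theta'\sum_fW_f(z)$.

*Typical states.* Call $z$ *$f$-typical* if every vertex $S$ of the $f$-th tree of $C(z)$ satisfies
$$|W_f(S)-W_f(v_f)|\le3\sqrt{\Lambda\,d(S,v_f)} .$$
The forest has at most $n$ edges. So a fixed $z$ is typical for all $f$, except with probability at most $2n^{-3}$.

Let $z$ and $z'$ be $f$-typical with $\delta(z,z')\le1$. By Lemma 4.3(3), the path from $v_f$ to $v'_f$ splits into a part in $C(z)$, at most $\operatorname{gap}(\theta,Q)$ further edges, and a part in $C(z')$. Each outer part has length at most $\min\{d_f,M\}$. Therefore
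$$|W_f(z)-W_f(z')|\le6\sqrt{\Lambda\min\{d_f,M\}}+\operatorname{gap}(\theta,Q)\le B+\frac Bs\,d_f(z,z'). \tag{8}$$

*Smoothing one factor.* For $f$-typical $z$, define
$$W_f^-(z)=\min_{z'}\Big[W_f(z')+\frac Bsd_f(z,z')+2B\delta(z,z')\Big],$$
$$W_f^+(z)=\max_{z'}\Big[W_f(z')-\frac Bsd_f(z,z')-2B\delta(z,z')\Big].$$
Both range over $f$-typical $z'$ with $\delta(z,z')\le1$. Comparing with the choice $z'=z$ and using (8), we see that $|W_f^\pm(z)-W_f(z)|\le B$ and that every optimizer has $\delta(z,z')\le1/2$.

Consequently, if $z_1$ and $z_2$ are $f$-typical and $\delta(z_1,z_2)\le1/2$, an optimizer for either is admissible for the other. The average $\widetilde W_f=(W_f^-+W_f^+)/2$ therefore satisfies
$$|\widetilde W_f(z_1)-\widetilde W_f(z_2)|\le\frac Bsd_f(z_1,z_2)+2B\delta(z_1,z_2). \tag{9}$$

*The errors cancel.* Fix $z$. Let $\xi_f=\widetilde W_f(z)-W_f(z)$ if $z$ is $f$-typical, and let $\xi_f=0$ otherwise. Then $|\xi_f|\le B$, and $\xi_f$ depends only on the new signs in factor $f$.

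Negating all those signs preserves typicality, negates $W_f$, and replaces $W_f^\pm$ by $-W_f^\mp$. It therefore negates $\xi_f$. So the $\xi_f$ are independent with mean zero, and Hoeffding's inequality gives
$$\Big|\sum_f\xi_f\Big|\le3B\sqrt{D\Lambda} \tag{10}$$
except with probability at most $2n^{-4}$.

*Extension.* On states that are typical for every $f$, consider the value
$$\cos\Big(\omega'_j+\theta'\sum_f\widetilde W_f(z)\Big).$$
Suppose that two such states have strings $(P(v),x)$ and $(P(v'),x')$ within distance $q$. By (2), $\sum_fd_f\le R$ and $\delta\le1/(2\sqrt D)$. By (9), their values differ by at most
$$\theta'\big(BR/s+B\sqrt D\big)=2\theta'B\sqrt D .$$
Let $F_j$ be the $(2/q)$-Lipschitz function given by Lemma 2.2. Together with (10), this shows that for each fixed $(v,x)\in\mathcal Z$,
$$|F_j(P(v),x)-\cos\alpha'_j(v)|\le5\theta'B\sqrt{D\Lambda}=o(1)$$
except with probability at most $1/n$.

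These failures are independent across $j$. The probability that more than $3N/\ln n$ indices fail is at most $2^Ne^{-3N}$. For fixed $v$, a union bound over the at most $2^N$ strings $x$ leaves a failure probability below $e^{-N}$. Each failing index contributes an error of at most $2$, so the average error is $o(1)$. ∎

## D Proof of the Upper Bound (Proposition 3.1)

We follow Kearns et al., with Gaussian noise in place of Laplace noise. The mediator simulates $T=\lceil1/\rho\rceil$ rounds, assigning a fixed default action to any player who opts out.

Each participant with two actions runs projected gradient ascent on her mixing probability, with step size $T^{-1/2}$ (Zinkevich 2003). Her gradient is the expected payoff difference between her two actions, plus independent standard Gaussian noise. The mediator picks a uniform round and samples its recommendations independently from that round's strategies.

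The noisy gradients are unbiased and have second moment at most $2$. So the expected gain from switching to a constant action is $O(T^{-1/2})$. The gain from swapping the two actions is the sum of the gains from the two constant deviations. This gives obedience.

Now suppose that player $i$ opts out. Condition on her noise and on the other players' earlier noisy gradients. Each of the at most $nT$ noisy gradients of the others then changes in mean by at most $2\lambda$. By the chain rule, the relative entropy between the two simulations is at most $2nT\lambda^2$. By Pinsker's inequality, the others' recommendations change by at most $\rho\sqrt T$ in total variation.

Player $i$ therefore gains at most $O(T^{-1/2})+\rho\sqrt T$, and any other player gains at most $\rho\sqrt T+\lambda$. Both quantities are $O(\sqrt\rho)$. ∎
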